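# Efficient antisymmetrization of a neural network layer without roughness, and the exact size of the sign problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can be made into a fermionic wave function by summing it, with signs, over all permutations of $n$ particles in $\mathbb R^d$. The sum has $n!$ terms, and they nearly cancel. Abrahamsen and Lin showed that for a randomly initialized two-layer network with a *rough* activation, the sum can be evaluated in polynomial time to inverse-polynomial relative error. We show that roughness is not needed. For every activation that is analytic in a strip, relative error $\epsilon$ is reached in time polynomial in $n$ and $\log(1/\epsilon)$, without rescaling the weights. For rough activations we find the optimal number of quadrature nodes up to logarithms. We also determine the size of the cancellations. In three dimensions the squared norm is of order $n^{-7/2}$ for ReLU and $\exp(-\Theta(n^{7/8}))$ for tanh, with explicit constants. The ReLU asymptotics extend to every fixed depth and arbitrary widths.

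**Keywords:** Fermions, Sign problem, Slater determinants, Hermite expansion.

## 1 Introduction

An electronic wave function changes sign when two electrons are exchanged. The most direct way to impose this on a neural network is to form its signed sum over all orderings of the particles. This is accurate for small atoms and molecules [3], but the number of terms is factorial, and the sum can be far smaller than its terms. The second difficulty is a form of the fermionic sign problem.

Abrahamsen and Lin [1] studied both difficulties for two-layer networks at the Xavier and He initializations. For a rough activation with Fourier tail decay $K$, they placed the squared norm of the antisymmetrized network between $n^{-(1+2/d)K}$ and $n^{-K/2}$, up to logarithms. From the lower bound they obtained a polynomial-time algorithm with inverse-polynomial relative error. For smooth activations they proved super-polynomial decay and proposed enlarging the weights. They left deeper networks as an open question.

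In this paper we extend their algorithmic theorem to analytic activations, with exponentially higher precision, and make its cost sharp for rough ones (Theorems 3 and 4). In three dimensions tanh turns out to need *fewer* determinants than ReLU. We also show that the true order for rough activations is $n^{-(1/2+2/d)K}$ and identify the limit law (Theorem 2). Finally, we compute the decay for tanh (Theorem 1) and for deep ReLU networks (Theorem 5).

The proofs expand the activation in Hermite polynomials. Different degrees stay orthogonal after antisymmetrization, and the squared norm in degree $k$ is multiplied by a number $q_k\ge0$ that does not depend on the activation. We prove that $q_k$ is bounded by a constant, for all weights. For random weights it rises from $0$ to $1$ at $k\asymp n^{1+4/d}$.

### 1.1 Related work

The closest work is [1]. We take from it the model, the reduction to one neuron, the Gaussian overlap determinant, and the idea of replacing the activation by a sum of exponentials. The sequel [2] approximates antisymmetric Barron functions by determinants, with error measured against the Barron norm instead of the norm of the antisymmetrized function. Limitations of sums of determinants are studied in [4].

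Hermite expansions are a standard tool for random networks [5]. Bietti and Bach [7] used the arc-cosine kernel of [6] to show that, at infinite width, depth changes the spectral decay of the ReLU kernel only by a linearly growing factor. Section 9 follows this idea at finite width, where the evolution of angles has also been studied in [8]. The Poisson limit for short interpoint distances is due to Silverman and Brown [9]. The pair potential in Lemma 5 is the statistical potential of a dilute Fermi gas [10]. The low rank of Hankel matrices of exponential sums, used in Lemma 10, is classical.

## 2 Problem setting

Fix $d\ge1$, let $n\ge2$, and put
$$N=nd,\qquad \nu=n^{1/2+2/d}.$$
For $x=(x_1,\dots,x_n)\in\mathbb R^N$ and $\pi\in S_n$, write $\pi x=(x_{\pi(1)},\dots,x_{\pi(n)})$ and
$$\mathcal AF(x)=\frac1{\sqrt{n!}}\sum_{\pi\in S_n}(-1)^\pi F(\pi x).$$
We use the Gaussian envelope, so $\|\cdot\|$ is the $L^2$ norm for the standard Gaussian measure on $\mathbb R^N$. Euclidean norms are written $|\cdot|$.

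An *activation* is a measurable function $\tau:\mathbb R\to\mathbb R$ of polynomial growth. With $\tau_w(x)=\tau(w\cdot x)$, the network is
$$f=\sum_{j=1}^m a_j\tau_{w^{(j)}},\qquad a_j\sim\mathcal N(0,c/m),\quad w^{(j)}\sim\mathcal N(0,\tfrac cN I_N).$$
All weights are independent, $1\le m\le n^{O(1)}$, and $c=1$ (Xavier) or $c=2$ (He). Write $W=(w^{(j)})_j$. As in [1], the sign problem is measured by
$$\mathcal V=\mathbb E_{a|W}\|\mathcal Af\|^2 .$$

Replacing $\tau$ by an *exponential sum* $s(y)=\sum_{p=1}^M\alpha_pe^{i\theta_py}$ gives
$$S(x)=\sum_j a_j\mathcal As_{w^{(j)}}(x)=\frac1{\sqrt{n!}}\sum_{j,p}a_j\alpha_p\det\big(e^{i\theta_pw^{(j)}_k\cdot x_l}\big)_{k,l}.\tag{1}$$
This function is exactly antisymmetric. Once the $\alpha_p,\theta_p$ are tabulated, it costs $O(mMn^3)$ operations to evaluate. We say that $S$ has *relative error $\epsilon$* if
$$\mathbb E_{a|W}\|S-\mathcal Af\|^2\le\epsilon\,\mathcal V,$$
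which is the criterion of [1].

## 3 Main results

We normalize the Fourier transform by $\hat\tau(\theta)=(2\pi)^{-1/2}\int\tau(y)e^{-i\theta y}dy$, extended to tempered distributions.

**Definition (Rough and analytic activations).**

1. $\tau$ is *rough with tail decay* $K>0$ if, on some half-line $(\theta_0,\infty)$, we have $\hat\tau=zv$ with a constant $|z|=1$ and a positive function $v(\theta)\asymp\theta^{-(K+1)/2}$. It has *amplitude* $A$ if $v(\theta)\sim A\theta^{-(K+1)/2}$.
2. $\tau$ is *analytic* if it is not a polynomial and extends holomorphically, with polynomial growth, to a strip around $\mathbb R$.

For $K>1$, item 1 is the definition of roughness in [1] for real activations. ReLU has $K=3$ and the step function has $K=1$, both with $A=(2\pi)^{-1/2}$. The functions tanh, sigmoid, softplus, SiLU, GELU and sine are analytic. Polynomials are excluded because they give $\mathcal Af=0$ for large $n$.

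**Theorem 1 (Size of the sign problem for smooth activations).**

(a) *For every non-polynomial activation, $\mathcal V\ge\exp(-n^{O(1)})$ with probability $1-o(1)$.*

(b) *Let $\tau=\tanh$, $d\ge3$ and $\gamma=\frac{d+4}{2d+2}$. Then, in probability,*
$$-\frac{\log\mathcal V}{n^\gamma}\longrightarrow\Phi_*:=\frac{d+1}2\left(\frac{\pi^d\,\zeta(1+d/2)}{(cd)^{d/2}}\right)^{1/(d+1)}.$$

For the next result, let $\Xi$ be a Poisson process on $\mathbb R^d$ of constant intensity $\frac12(4\pi)^{-d/2}$, and set
$$Q(t)=\prod_{\xi\in\Xi}\big(1-e^{-t^2|\xi|^2}\big),\qquad Y_K=\int_0^\infty Q(t)\,Kt^{-K-1}dt .$$
The product formula for Poisson processes gives $\mathbb EQ(t)=\exp(-2^{-d-1}t^{-d})$. Hence
$$\mathbb EY_K=2^{K(d+1)/d}\,\Gamma(1+K/d).$$

**Theorem 2 (Exact order and limit law for rough activations).** *Let $\tau$ be rough with tail decay $K$. Then $\nu^K\mathcal V$ and its reciprocal are bounded in probability. If $\tau$ has amplitude $A$, put*
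$$C_\tau=\sqrt{\frac2\pi}\;\frac{A^2c^{(K+1)/2}}{K\,d^{K/2}} .$$
*For fixed $m$, $\nu^K\mathcal V$ converges in distribution to $C_\tau$ times the average of $m$ independent copies of $Y_K$. If $m\to\infty$, it converges in probability to $C_\tau\mathbb EY_K$.*

The following is our main theorem.

**Theorem 3 (Deterministic evaluation for rough and for analytic activations).** *Let $0<\epsilon\le1/2$, possibly depending on $n$. There is an explicit exponential sum, independent of the weights, such that (1) has relative error $\epsilon$ with probability $1-o(1)$ over $W$. Its number of terms satisfies:*

(a) *$M\le n^{1/2+2/d}\,\epsilon^{-1/K}\log^{O(1)}(n/\epsilon)$ if $\tau$ is rough with tail decay $K$;*

(b) *$M\le n^{O(1)}+O(\log^{3/2}(1/\epsilon))$ if $\tau$ is analytic;*

(c) *$M=O\big((n^\gamma+\log\frac1\epsilon)\log\frac1\epsilon\big)$ if $\tau=\tanh$ and $d\ge3$.*

Part (a) is optimal up to logarithms among all algorithms of the form (1), a class that contains the algorithm of [1].

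**Theorem 4 (Lower bound on the number of determinants).** *Let $\tau$ be rough with tail decay $K$, and let $\delta>0$. There is $c_\delta>0$ such that, for large $n$, the following holds with probability at least $1-\delta$. If (1) has relative error $\epsilon\le c_\delta$, then*
$$M\ge c_\delta\,n^{1/2+2/d}\,\epsilon^{-1/K}.$$
*This remains true if each neuron uses its own $M$-term exponential sum, chosen as a function of $W$.*

**Theorem 5 (Deep ReLU networks).** *Fix $L\ge1$. Let $f$ be a fully connected ReLU network with $L$ hidden layers, a scalar linear output, no biases, and independent $\mathcal N(0,2/\text{fan-in})$ weights. Uniformly over all widths $m_1,\dots,m_L\ge1$,*
$$\mathbb E\|\mathcal Af\|^2\sim\Lambda\,\frac{2^{3/2}\,\mathbb EY_3}{3(\pi d)^{3/2}}\;n^{-3/2-6/d},\qquad\Lambda=\sum_{l=0}^{L-1}\prod_{j=1}^l\big(1-2^{1-m_j}\big).$$

For wide layers $\Lambda$ is close to $L$. The table compares the two-layer results for $d=3$ and $m\to\infty$. Tildes hide logarithmic factors.

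| | Abrahamsen and Lin [1] | This paper |
|---|---|---|
| $\mathcal V$, ReLU (He) | $\tilde\Omega(n^{-5})$ and $\tilde O(n^{-3/2})$ | $\sim\frac{64}{9\sqrt{6\pi^3}}\,n^{-7/2}$ |
| $\mathcal V$, tanh (Xavier) | $n^{-\omega(1)}$ | $\exp(-(3.36\ldots+o(1))\,n^{7/8})$ |
| $M$, ReLU | polynomial for $\epsilon=n^{-O(1)}$ | $\tilde\Theta(n^{7/6}\epsilon^{-1/3})$ |
| $M$, tanh | only after rescaling the weights | $O((n^{7/8}+\log\frac1\epsilon)\log\frac1\epsilon)$ |

## 4 Reduction to Hermite components

Below, $C$ denotes positive constants that may depend on $d$, $\tau$ and other fixed parameters. The $a_j$ are independent and centered, so
$$\mathcal V=\frac cm\sum_j\|\mathcal A\tau_{w^{(j)}}\|^2,\qquad\mathbb E_{a|W}\|S-\mathcal Af\|^2=\frac cm\sum_j\|\mathcal A(\tau-s)_{w^{(j)}}\|^2.\tag{2}$$

For one neuron write $w=\sqrt{c/N}\,g$, $\sigma=|w|$ and $u=g/|g|$. At initialization $g_1,\dots,g_n$ are independent standard Gaussians in $\mathbb R^d$. The length $\sigma$ is independent of $u$, tends to $\sqrt c$ in probability, and lies in $[1/2,2]$ except with probability $e^{-\Omega(n)}$. We therefore assume that every neuron has $\sigma\in[1/2,2]$. All estimates are uniform in this range.

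Let $Z\sim\mathcal N(0,1)$, and let $\mathrm{He}_k$ be the monic Hermite polynomials. Define
$$\tau[k]=\frac{\mathbb E[\tau(\sigma Z)\mathrm{He}_k(Z)]}{\sqrt{k!}},\qquad H(k)=\sum_{j\ge k}|\tau[j]|^2,\qquad q_k=\sum_\pi(-1)^\pi(u\cdot\pi u)^k .$$
The function $y\mapsto e^{i\theta y}$ has coefficients $i^k\phi_k(\sigma\theta)$, where $\phi_k(t)=t^ke^{-t^2/2}/\sqrt{k!}$. We also need the overlap matrices
$$B(r)=\big(e^{-r^2|g_i-g_j|^2/2}\big)_{ij},\qquad\tilde B(r)=\big(e^{-r^2|g_i+g_j|^2/2}\big)_{ij},$$
and their determinants $\Delta(r)$ and $\tilde\Delta(r)$.

Two facts about positive semidefinite matrices will be used [11, §7.8]. By *Fischer's inequality*, the determinant is at most the product of the determinants of the diagonal blocks. By *Oppenheim's inequality*, entrywise multiplication by a positive semidefinite matrix with unit diagonal does not decrease the determinant.

**Lemma 1.** *For every $g\ne0$ and every complex-valued $\tau$ with $\|\tau_w\|<\infty$,*
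$$\|\mathcal A\tau_w\|^2=\sum_k|\tau[k]|^2q_k.\tag{3}$$
*Here $q_k\ge0$, and $q_k=0$ for $k\le n-2$. With $\lambda=r^2|g|^2$,*
$$\Delta(r)=e^{-\lambda}\sum_k\frac{\lambda^k}{k!}q_k,\qquad\tilde\Delta(r)=e^{-\lambda}\sum_k\frac{(-\lambda)^k}{k!}q_k.\tag{4}$$
*The function $\Delta$ is nondecreasing on $[0,\infty)$, with values in $[0,1]$.*

*Proof.* We have $\|\mathcal AF\|^2=\sum_\pi(-1)^\pi\langle F,F\circ\pi\rangle$. For unit vectors $u,u'$,
$$\mathbb E[\mathrm{He}_k(u\cdot x)\mathrm{He}_l(u'\cdot x)]=\delta_{kl}\,k!\,(u\cdot u')^k.$$
Together these give (3). In particular $q_k$ is the squared norm of an antisymmetrized polynomial of degree $k$. It vanishes for $k\le n-2$, because each monomial then omits two particles [2, Lemma 7].

The series in (4) equal $e^{-\lambda}\det(e^{\pm\lambda u_i\cdot u_j})$. Distributing $e^{-\lambda}$ over rows and columns gives $\Delta$ and $\tilde\Delta$. Finally, $B(r)$ is a Gram matrix with unit diagonal, and $B(\sqrt{r^2+r'^2})$ is the entrywise product of $B(r)$ and $B(r')$. The last claim follows from the two inequalities above. ∎

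The operator $\mathcal A$ has norm $\sqrt{n!}$. On ridge functions, however, it is bounded independently of $n$.

**Proposition 2.** *There is a constant $C_d$ such that, for all $n$, $k$ and $g\neq0$,*
$$q_k\le C_d\,\Delta(\sqrt k/|g|)\le C_d.$$
*Consequently $\|\mathcal A\tau_w\|^2\le C_d\|\tau_w\|^2$ for all $\tau$ and $w$.*

*Proof.* By (4), $\Delta(\sqrt k/|g|)=\mathbb E_Jq_J$, where $J$ is Poisson with mean $k$. For bounded $k$ the term $J=k$ suffices, and for $k\le n-2$ there is nothing to prove. So let $k$ be large and $N\le2dk$.

Let $P_l$ be the Gegenbauer polynomials of the sphere $S^{N-1}$, with $P_l(1)=1$, and write $\rho^j=\sum_lp_{j,l}P_l(\rho)$. By Schoenberg's theorem [12], a polynomial in $u\cdot u'$ is a positive semidefinite kernel on the sphere exactly when its Gegenbauer coefficients are nonnegative. Hence $p_{j,l}\ge0$, and
$$q_j=\sum_lp_{j,l}A_l,\qquad A_l=\frac1{n!}\sum_{\pi,\pi'}(-1)^\pi(-1)^{\pi'}P_l(\pi u\cdot\pi'u)\ge0 .$$
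It is therefore enough to show that $p_{k,l}\le C\,\mathbb E_Jp_{J,l}$ for every $l$.

The operator $-(1-\rho^2)\partial_\rho^2+(N-1)\rho\,\partial_\rho$ multiplies $P_l$ by $\lambda_l=l(l+N-2)$. It sends $\rho^j$ to $j(j+N-2)\rho^j-j(j-1)\rho^{j-2}$. Comparing coefficients gives
$$p_{j-2,l}=\Big(1+\frac{j(N-1)-\lambda_l}{j(j-1)}\Big)p_{j,l}.$$

If $k(N-1)\le\lambda_l$, the bracket is at most $1+Ck^{-1/2}$ for $j\in[k,k+\sqrt k]$. Otherwise it is at least $1-Ck^{-1/2}$ for $j\in[k-\sqrt k,k]$. In either case, iteration gives $p_{j,l}\ge p_{k,l}/C$ for all $j\equiv k\pmod 2$ in the corresponding interval. By Stirling's formula, $J$ takes one of these values with probability at least $1/C$. This proves the bound on $q_k$, and the last statement follows from (3). ∎

## 5 Properties of the overlap determinant

From now on $g$ is standard Gaussian. Note that $g_i-g_j$ has density $(4\pi)^{-d/2}e^{-|y|^2/4}$.

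### 5.1 The critical scale

**Lemma 3.** *Fix $0<t_0<t_1$. The process $t\mapsto\Delta(tn^{2/d})$ converges in distribution to $Q$ in $C[t_0,t_1]$. Moreover,*
$$\sup\Big\{\big|q_k-\Delta(\sqrt k/|g|)\big|:\ \sqrt k/|g|\ge t_0n^{2/d}\Big\}\to0\quad\text{in probability}.\tag{5}$$

*Proof.* Put $\xi_{ij}=n^{2/d}(g_i-g_j)$. For a bounded Borel set $U$, the expected number of pairs $i<j$ with $\xi_{ij}\in U$ tends to $\frac12(4\pi)^{-d/2}\operatorname{vol}U$. Disjoint pairs are independent. A connected configuration of such pairs on $l\ge3$ indices has expected count $O(n^ln^{-2(l-1)})=o(1)$. So the factorial moments converge to those of a Poisson variable, and $\{\xi_{ij}\}_{i<j}$ converges to $\Xi$, as in [9]. Also, for fixed $R$, the pairs with $|\xi_{ij}|\le R$ are disjoint with probability $1-o(1)$.

Let $X=\sum_{i\ne j}e^{-t_0^2|\xi_{ij}|^2/4}$, and let $X_R$ be the part of this sum with $|\xi_{ij}|>R$. Then $\mathbb EX\le C$, and $\sup_n\mathbb EX_R\to0$ as $R\to\infty$.

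The permanent of a nonnegative matrix is at most the product of its row sums. Hence, for all $t\ge t_0$, deleting the entries of $B(tn^{2/d})$ with $|\xi_{ij}|>R$ changes the determinant by at most $X_Re^X$. When the remaining pairs are disjoint, the new determinant is
$$\prod_{i<j,\ |\xi_{ij}|\le R}\big(1-e^{-t^2|\xi_{ij}|^2}\big).$$
Letting $n\to\infty$ and then $R\to\infty$ proves the first claim.

For (5) we use
$$|\rho^k-e^{-k(1-\rho)}|\le\frac Ck\,e^{-k(1-\rho)/2}+e^{-k(1+\rho)},\qquad-1\le\rho\le1 .$$
For $\rho=1-y\ge0$ this follows from $0\le e^{-ky}-(1-y)^k\le ky^2e^{-ky}$. For $\rho<0$ it follows from $|\rho|\le e^{-(1+\rho)}$ and $e^{-k/2}\le C/k$.

Take $\rho=u\cdot\pi u$, so that $1\mp\rho=\frac12\sum_i|u_i\mp u_{\pi(i)}|^2$, and sum over $\pi$. Both terms on the right become permanents. The row-sum bound and the AM–GM inequality give
$$\big|q_k-\Delta(\sqrt k/|g|)\big|\le\frac Cke^X+(\tilde X/n)^n,\qquad\tilde X=\sum_{i,j}\tilde B(t_0n^{2/d})_{ij}.$$
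Since $\mathbb E\tilde X\le C$, this proves (5). ∎

Recall that $\Delta$ is monotone and that $\mathbb EQ(t)\to1$ as $t\to\infty$. Lemma 3, with Markov's inequality for the number of exceptional neurons, therefore gives the following. For every $\delta>0$ there is $C_\delta$ such that, for large $n$, with probability at least $1-\delta$,
$$\text{at least half of the neurons have } q_k\ge\tfrac12\text{ for all }k\ge C_\delta\nu^2.\tag{6}$$

**Lemma 4.** *For all $k\ge1$, $\ \mathbb Eq_k\le C\exp\big(-(\nu^2/k)^{d/4}/C\big)$.*

*Proof.* Let $e_l$ be the mean of $\Delta(l^{2/d})$ for $l$ particles. Then $e_l<1$ for $l\ge2$, and $e_l\to\mathbb EQ(1)<1$. Hence $\sup_{l\ge2}e_l<1$.

Given $r$, form $\lfloor n/l\rfloor$ disjoint groups of $l=\max\{2,\lceil r^{d/2}\rceil\}$ particles. Fischer's inequality, independence and monotonicity give
$$\mathbb E\Delta(r)\le e_l^{\lfloor n/l\rfloor}\le C\exp\Big(-\frac{n}{C(1+r^{d/2})}\Big).$$
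The event $|g|^2\ge N/4$ is independent of $q_k$ and has probability at least $1/2$. So Proposition 2 gives $\mathbb Eq_k\le C\,\mathbb E\Delta(r)$ with $r=2\sqrt{k/N}$. We may assume $k\ge n-1$. Then $r\ge1/C$ and $n/r^{d/2}\asymp(\nu^2/k)^{d/4}$. ∎

### 5.2 Below the critical scale

For $d\ge3$ put $r_n=n^{3/(2d+2)}$ and $\beta_d=2^{-d-1}\zeta(1+d/2)$. Then $\sqrt n\,r_n=n^2r_n^{-d}=n^\gamma$, and $\frac12<\gamma<1$.

**Lemma 5.** *Let $d\ge3$, fix $t,\eta>0$, and let $r=tr_n$.*

(i) *With probability $1-\exp(-\Omega(n^{2\gamma-1}))$, we have $-\log\Delta(r)\ge(\beta_dt^{-d}-\eta)n^\gamma$.*

(ii) *With probability $1-o(1)$, we have $-\log\Delta(r)\le(\beta_dt^{-d}+\eta)n^\gamma$ and $|\tilde\Delta(r)|\le\Delta(r)/2$.*

*Proof.* Put $v_i=rg_i$ and $\psi(y)=-\log(1-e^{-|y|^2})$. Expanding the logarithm gives $\int\psi=\pi^{d/2}\zeta(1+d/2)$, so
$$\tfrac12n^2(4\pi r^2)^{-d/2}\int\psi=\beta_dt^{-d}n^\gamma.\tag{7}$$

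(i) Let $\psi_R=\min\{\psi,R\}\mathbf 1_{|y|\le R}$. Let $U_R$ be the largest total weight of a matching of the indices, where the pair $\{i,j\}$ has weight $\psi_R(v_i-v_j)$. Fischer's inequality gives $-\log\Delta(r)\ge U_R$.

The pairs at distance at most $R$ that have no third point within distance $R$ form a matching. Given $v_i$ and $v_j$, such a third point exists with probability $O(nr^{-d})=o(1)$. By (7), we get $\mathbb EU_R\ge(\beta_dt^{-d}-\eta/2)n^\gamma$ for a large fixed $R$ and all large $n$.

Moving one point changes $U_R$ by at most $R$. McDiarmid's inequality [13] then gives $\mathbb P(U_R\le\mathbb EU_R-y)\le e^{-2y^2/(nR^2)}$, and (i) follows.

(ii) Join $i$ and $j$ when $|v_i-v_j|\le\log n$. The expected number of connected sets of $l$ indices is $O(n(n^{\gamma-1}\log^dn)^{l-1})$. The sum $U=\sum_{i<j}\psi(v_i-v_j)$ has mean at most (7). Since $\psi\in L^1\cap L^2$, its variance is $O(n^2r^{-d}+n^3r^{-2d})=O(n^\gamma)$. By these estimates and union bounds, the following hold with probability $1-o(1)$:

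- every component has at most $J$ points, for a constant $J$;
- only $o(n^\gamma/\log n)$ components have three or more points;
- $U\le(\beta_dt^{-d}+\eta/2)n^\gamma$;
- $|v_i-v_j|\ge n^{-3}$ for all $i\ne j$, and $|v_1+v_j|>\log n$ for all $j$.

Let $B_0$ be the block-diagonal part of $B=B(r)$ along the components. We claim that $B_0\succeq n^{-C}I$. Each block is the Gram matrix of the functions $e^{iv_j\cdot X}$, with $X\sim\mathcal N(0,I_d)$. Fix an index $l$ in the block and translate the block so that $v_l=0$. The polynomial
$$P(v)=\prod_{j\ne l}\big(1-v\cdot v_j/|v_j|^2\big),$$
with $j$ ranging over the block, has degree less than $J$ and coefficients $O(n^{3J})$. Since $\mathbb E[\mathrm{He}_\alpha(X)e^{iv\cdot X}]=(iv)^\alpha e^{-|v|^2/2}$ for multi-indices $\alpha$, there is a polynomial $P^*$ of $L^2$ norm $O(n^{3J})$ with
$$\mathbb E[P^*(X)e^{iv\cdot X}]=P(v)e^{-|v|^2/2}.$$
Pairing $P^*$ with $F=\sum_jb_je^{iv_j\cdot X}$ gives $|b_l|\le Cn^{3J}\|F\|$. As $l$ was arbitrary, the claim follows.

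The operator norm of $B-B_0$ is at most $ne^{-(\log n)^2/2}$, so $B\succeq(1-n^{-2})B_0$ for large $n$. Blocks of size two contribute at most $U$ to $-\log\det B_0$, and each larger block contributes $O(\log n)$. This proves the first bound.

The families $(e^{iv_j\cdot X})_j$ and $(e^{-iv_j\cdot X})_j$ both have Gram matrix $B$, and their cross Gram matrix is $\tilde B$. Hence $B^{-1/2}\tilde BB^{-1/2}$ is a contraction, and the modulus of its determinant is at most its least singular value. The least singular value of $\tilde B$ is at most the length of its first row. Therefore $|\tilde\Delta|/\Delta\le n^Ce^{-(\log n)^2/2}=o(1)$. ∎

## 6 Proof of Theorem 1

**Lemma 6.** *If $\tau$ is an activation that is not almost everywhere a polynomial, then $H(k)\ge e^{-3k^6}$ for all large $k$.*

*Proof.* Let $|\tau(y)|\le C(1+|y|)^p$ with $p\in\mathbb N$, and put $j=3p+2$. The distribution $\tau^{(j)}$ is nonzero, so some $\chi\in C_c^\infty$ has $\int\tau\chi^{(j)}=1$.

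Suppose that $H(k)<e^{-3R^2}$ with $R=k^3$. Let $P$ be the part of the Hermite expansion of $\tau$ of degree less than $k$. The density of $\sigma Z$ is at least $e^{-2R^2}/C$ on $[-R,R]$, so
$$\int_{-R}^R|\tau-P|^2\le Ce^{-R^2}.$$
Expanding $P$ in Legendre polynomials gives $\sup_{[-R,R]}|P|\le k(2R)^{-1/2}\|P\|_{L^2[-R,R]}\le CkR^p$. Markov's inequality for polynomials, applied $j$ times, gives
$$\sup_{[-R,R]}|P^{(j)}|\le CkR^p(k^2/R)^j=C/k.$$
Hence $1\le|\int P^{(j)}\chi|+|\int(\tau-P)\chi^{(j)}|=O(1/k)$, which is impossible for large $k$. ∎

*Proof of Theorem 1(a).* By (2), (3) and (6), with probability $1-o(1)$ we have $\mathcal V\ge\frac14\inf_\sigma H(\lceil\nu^2\log n\rceil)$. Apply Lemma 6. ∎

For (b) we start from the classical formula $\tanh y=\int_0^\infty\frac{\sin\theta y}{\sinh(\pi\theta/2)}d\theta$. The even Hermite coefficients vanish. For odd $k$,
$$\tanh[k]=(-1)^{(k-1)/2}\int_0^\infty F_k(\theta)\,d\theta,\qquad F_k(\theta)=\frac{\phi_k(\sigma\theta)}{\sinh(\pi\theta/2)}.\tag{8}$$
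On $(0,\infty)$ the function $\phi_k$ peaks at $\sqrt k$, with value $\asymp k^{-1/4}$, and $(\log\phi_k)''=-1-k/t^2$. Therefore
$$\phi_k(t)\le Ck^{-1/4}e^{-(t-\sqrt k)^2/2}\quad(t>0),\qquad\phi_k\asymp k^{-1/4}\ \text{ on }[\sqrt k,\sqrt k+1].\tag{9}$$
The range $\theta\le1$ contributes $O(2^k/\sqrt{k!})$ to (8). Using (9) on the rest, we obtain
$$\tanh[k]^2\asymp k^{-1/2}e^{-\pi\sqrt k/\sigma}\quad(k\text{ odd}),\qquad H(k)\le Ce^{-\pi\sqrt k/\sigma}.\tag{10}$$

*Proof of Theorem 1(b).* If $\sqrt k/|g|=tr_n$, then $\sqrt k/\sigma=t\sqrt{d/c}\,n^\gamma$. Put
$$\Phi(t)=\pi\sqrt{d/c}\;t+\beta_dt^{-d}.$$
By the AM–GM inequality, $\min_{t>0}\Phi(t)=\Phi_*$.

*Upper bound.* Fix $\eta>0$ and an integer $I$ with $\pi\sqrt{d/c}\,I\eta>\Phi_*$. By a union bound, the estimate of Lemma 5(i) holds at $t=\eta,2\eta,\dots,I\eta$ for all $m$ neurons, with probability $1-o(1)$.

For $1\le i\le I$, consider the terms of (3) with $(i-1)\eta r_n\le\sqrt k/|g|<i\eta r_n$. By Proposition 2, monotonicity and (10), their sum is at most
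$$C\exp\big(-\pi\sqrt{d/c}\,(i-1)\eta\,n^\gamma\big)\,\Delta(i\eta r_n)\le C\exp\big(-(\Phi_*-O(\eta))n^\gamma\big).$$
The remaining terms sum to at most $Ce^{-\Phi_*n^\gamma}$.

*Lower bound.* Consider the first neuron. Let $t$ minimize $\Phi$, and put $r=tr_n$ and $\lambda=r^2|g|^2\asymp n^{2\gamma}$. By (4) and Lemma 5(ii), with probability $1-o(1)$,
$$e^{-\lambda}\sum_{k\text{ odd}}\frac{\lambda^k}{k!}q_k=\frac{\Delta(r)-\tilde\Delta(r)}2\ge\frac{\Delta(r)}4\ge\frac14e^{-(\beta_dt^{-d}+\eta)n^\gamma}.$$
Since $q_k\le C_d$, the terms with $k>(1+\eta)^2\lambda$ contribute only $e^{-\Omega(n^{2\gamma})}$. So some odd $k\le(1+\eta)^2\lambda$ has $q_k\ge\Delta(r)/8$. Keeping this one term in (3) and using (10) gives
$$\mathcal V\ge n^{-O(1)}\exp\big(-(\Phi_*+O(\eta))n^\gamma\big).$$
Since $\eta$ is arbitrary, the theorem follows. ∎

## 7 Proof of Theorem 2

**Lemma 7.** *Let $\tau$ be rough with tail decay $K$. Then $|\tau[k]|\le Ck^{-(K+2)/4}$ for $k\ge1$, with a matching lower bound for all large $k$ of one fixed parity. In particular $H(k)\asymp k^{-K/2}$. If $\tau$ has amplitude $A$, then*
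$$H(k)\sim\sqrt{2/\pi}\;A^2\sigma^{K-1}K^{-1}k^{-K/2}.$$

*Proof.* By Parseval's identity, $\tau[k]$ is $i^k/\sqrt{2\pi}$ times the pairing of $\hat\tau$ with the Schwartz function $\phi_k(\sigma\,\cdot)$. A compactly supported distribution has finite order, so it contributes $O(C^k/\sqrt{k!})$. Since $\tau$ is real, for each large fixed $\theta_1$ we get
$$\tau[k]=\sqrt{2/\pi}\,\operatorname{Re}(i^kz)\int_{\theta_1}^\infty v(\theta)\phi_k(\sigma\theta)\,d\theta+O(C^k/\sqrt{k!}).$$
With $b=(K+1)/2$, Stirling's formula gives
$$\int_0^\infty\theta^{-b}\phi_k(\sigma\theta)\,d\theta=\frac{\sigma^{b-1}2^{(k-b-1)/2}\,\Gamma(\frac{k-b+1}2)}{\sqrt{k!}}\sim(\pi/2)^{1/4}\sigma^{b-1}k^{-(K+2)/4}.$$
The range $\theta\le\theta_1$ is again negligible. The numbers $(\operatorname{Re}\,i^kz)^2$ have period two and average $1/2$. All the claims follow. ∎

**Proposition 8.** *Let $b_k\ge0$ be deterministic numbers, possibly depending on $n$, with $\sum_{j\ge k}b_j\le Ck^{-K/2}$ for $k\ge1$. Then $T=\nu^K\sum_kb_kq_k$ has bounded mean. Suppose also that $k^{K/2}\sum_{j\ge k}b_j\to H_*$ whenever $n\to\infty$ and $k\asymp\nu^2$. Then $T\to H_*d^{-K/2}Y_K$ in distribution, and the means converge.*

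*Proof.* Put $t(k)=\sqrt{k/d}/\nu$. By Proposition 2, the terms with $t(k)>t_1$ contribute at most $Ct_1^{-K}$ to $T$. By Lemma 4 and a dyadic decomposition, the terms with $t(k)<t_0$ have total mean at most
$$C\sum_{i\ge0}(2^i/t_0)^K\exp\big(-(2^i/t_0)^{d/2}/C\big).$$
Taking $t_0=t_1=1$ shows that $\mathbb ET$ is bounded. Both bounds are uniform in $n$, and they vanish as $t_1\to\infty$ and $t_0\to0$.

On $[t_0,t_1]$ the measures $\nu^K\sum_kb_k\delta_{t(k)}$ converge weakly to $H_*d^{-K/2}Kt^{-K-1}dt$. Also $\sqrt k/|g|=t(k)n^{2/d}\sqrt N/|g|$, and $\sqrt N/|g|\to1$ in probability. By Lemma 3, the middle part of $T$ converges in distribution to
$$H_*d^{-K/2}\int_{t_0}^{t_1}Q(t)Kt^{-K-1}dt.$$
This part is uniformly bounded, so its mean converges too. Now let $t_0\to0$ and $t_1\to\infty$. ∎

*Proof of Theorem 2.* Condition on $\sigma$, which is independent of the $q_k$, and apply Proposition 8 with $b_k=\tau[k]^2$. It shows that
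$$T'=c\,\nu^K\|\mathcal A\tau_w\|^2\,\mathbf 1_{\sigma\in[1/2,2]}$$
has bounded mean. With probability $1-o(1)$, $\nu^K\mathcal V$ is the average of $m$ independent copies of $T'$, so it is bounded in probability. On the event (6), Lemma 7 gives $\mathcal V\ge(C_\delta\nu^2)^{-K/2}/C$. Hence the reciprocal is bounded in probability as well.

If $\tau$ has amplitude $A$, then Lemma 7, Proposition 8 and $\sigma\to\sqrt c$ show that $T'\to C_\tau Y_K$ in distribution, with convergence of the means. This settles the case of fixed $m$. It also shows that the nonnegative variables $T'$ are uniformly integrable, so the weak law of large numbers applies when $m\to\infty$. ∎

## 8 Efficient algorithm

### 8.1 Rough and analytic activations

Proposition 2 reduces the problem to approximation in one variable.

**Lemma 9.** *For small $\eta>0$ there is an exponential sum $s$ with $\mathbb E|(\tau-s)(\sigma Z)|^2\le\eta$ for all $\sigma\in[1/2,2]$. It has at most $\eta^{-1/K}\log^C(1/\eta)$ terms if $\tau$ is rough, and at most $C\log^{3/2}(1/\eta)$ terms if $\tau$ is analytic.*

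*Proof.* For $R\ge1$ let $\chi_R$ be the convolution of $\mathbf 1_{[-R,R]}$ with the standard Gaussian density. Define the periodic function
$$P(y)=\sum_{j\in\mathbb Z}(\tau\chi_R)(y+3Rj).$$
Gaussian tail bounds give $|P|\le CR^C$ everywhere, and $|P-\tau|\le CR^Ce^{-R^2/8}$ on $[-R/2,R/2]$. Hence $\mathbb E|(\tau-P)(\sigma Z)|^2\le Ce^{-R^2/40}$. We choose $R=C\sqrt{\log(1/\eta)}$ so that this is at most $\eta/4$.

The Fourier coefficient of $P$ at $\theta\in\frac{2\pi}{3R}\mathbb Z$ is $\frac{\sqrt{2\pi}}{3R}\widehat{\tau\chi_R}(\theta)$. We bound it in the two cases.

- If $\tau$ is rough, $\hat\tau$ is a compactly supported distribution plus a function bounded by $C(1+|\theta|)^{-(K+1)/2}$. Each derivative of $\hat\chi_R$ is bounded by $CR^Ce^{-\theta^2/4}$. Convolving gives $|\widehat{\tau\chi_R}(\theta)|\le CR^C(1+|\theta|)^{-(K+1)/2}$.
- If $\tau$ is analytic, we use that $\chi_R$ is entire and $|\chi_R(y+ib)|\le e^{b^2/2}\chi_R(y)$. Shifting the contour gives $|\widehat{\tau\chi_R}(\theta)|\le CR^Ce^{-|\theta|/C}$.

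Let $s$ be the part of the Fourier series of $P$ with $|\theta|\le T$. It has $O(RT)$ terms. The periodized density of $\sigma Z$ is bounded. So Parseval's identity bounds $\mathbb E|(P-s)(\sigma Z)|^2$ by $CR^CT^{-K}$ in the first case and by $CR^Ce^{-T/C}$ in the second. Choose $T$ so that this is at most $\eta/4$. ∎

*Proof of Theorem 3(a) and (b).* By (2) and Proposition 2, the sum from Lemma 9 satisfies $\mathbb E_{a|W}\|S-\mathcal Af\|^2\le cC_d\eta$. For rough $\tau$ take $\eta=\epsilon\nu^{-K}/\log n$. For analytic $\tau$ take $\eta=\epsilon\exp(-n^C)$ with $C$ large. By Theorem 2 and Theorem 1(a) respectively, $cC_d\eta\le\epsilon\mathcal V$ with probability $1-o(1)$. ∎

Theorem 1(a) also controls the working precision. It suffices to round the coefficients $\alpha_p$ and the matrix entries in (1) to $n^{O(1)}+O(\log(1/\epsilon))$ digits. This rounding preserves exact antisymmetry.

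### 8.2 A shorter sum for tanh

For tanh we approximate every Hermite coefficient to small *relative* error. By (3), such an error stays small however severe the cancellations are.

*Proof of Theorem 3(c).* For $0<h\le1$ put
$$s^h(y)=h\sum_{p\ge1}\frac{\sin(phy)}{\sinh(\pi ph/2)} .$$
Its even coefficients vanish. Its odd coefficients are given by (8) with the integral replaced by $h\sum_{p\ge1}F_k(ph)$.

For odd $k\ge3$, the function $F_k$ is even, vanishes at $0$, and is holomorphic and rapidly decaying in $|\operatorname{Im}\theta|<2$. Poisson summation and a contour shift give the usual bound for the trapezoidal rule [14]:
$$\Big|h\sum_{p\in\mathbb Z}F_k(ph)-\int_{\mathbb R}F_k\Big|\le\frac2{e^{2\pi/h}-1}\int_{\mathbb R}|F_k(\theta+i)|\,d\theta .$$
A direct computation shows that
$$|F_k(\theta+i)|=\frac{e^{\sigma^2}\phi_k(\sigma\sqrt{\theta^2+1})}{\cosh(\pi\theta/2)}.$$
By (9) and (10), its integral is at most $Ck^{-1/4}e^{-\pi\sqrt k/(2\sigma)}\le C|\tanh[k]|$. Since $q_1=0$ for $n\ge3$, (3) yields
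$$\|\mathcal A(s^h-\tanh)_w\|\le Ce^{-2\pi/h}\,\|\mathcal A\tanh_w\|$$
for every $w$ with $|w|\in[1/2,2]$.

Let $s$ consist of the terms of $s^h$ with $ph\le T$. It is a sum of at most $2T/h$ exponentials, and $\sup|s-s^h|\le Ce^{-\pi T/2}$. By Proposition 2,
$$\mathbb E_{a|W}\|S-\mathcal Af\|^2\le Ce^{-4\pi/h}\,\mathcal V+Ce^{-\pi T}.$$
Take $1/h=C\log(1/\epsilon)$ and $T=C(n^\gamma+\log(1/\epsilon))$, and apply Theorem 1(b). ∎

### 8.3 Proof of Theorem 4

**Lemma 10.** *Let $\tau$ be rough with tail decay $K$. There is $C_0$ such that, for every $M$-term exponential sum $s$ and every integer $k\ge C_0M^2$,*
$$\sum_{l\ge k}|\tau[l]-s[l]|^2\ge k^{-K/2}/C_0.$$

*Proof.* To a function $F$ associate the matrix
$$\mathsf H(F)_{ij}=F[i+j]\,\sqrt{2^{-i-j}\tbinom{i+j}i},\qquad k\le i,j\le3k .$$
By the binomial theorem, its squared Frobenius norm is at most $\sum_{l\ge k}|F[l]|^2$. For a single exponential, $F[l]$ has the form $\alpha\lambda^l/\sqrt{l!}$, so $\mathsf H(F)$ has rank at most one. Hence $\operatorname{rank}\mathsf H(s)\le M$.

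By Lemma 7 and Stirling's formula,
$$|\mathsf H(\tau)_{ij}|\le Ck^{-(K+3)/4}e^{-(i-j)^2/(Ck)}.$$
If $|i-j|\le\sqrt k$ and $i+j$ has the parity given by Lemma 7, then also $|\mathsf H(\tau)_{ij}|\ge k^{-(K+3)/4}/C$.

Let $D=C_1\lceil\sqrt k\rceil$, with $C_1$ a large integer. Choose $i_0,j_0\in[k,k+\sqrt k)$ with $i_0+j_0$ of that parity. Consider the submatrix of $\mathsf H(\tau)$ with rows $i_0+aD$ and columns $j_0+bD$, where $0\le a,b<k/D$. For large $C_1$, its off-diagonal absolute row and column sums are at most half of its smallest diagonal modulus. So all its singular values are at least $k^{-(K+3)/4}/C$.

For large $C_0$ this submatrix has size at least $k/D\ge2M$. By the Eckart–Young theorem, its squared Frobenius distance from any matrix of rank at most $M$ is at least
$$\frac k{2D}\cdot\frac{k^{-(K+3)/2}}C\asymp k^{-1-K/2}.$$
There are $\asymp k$ choices of $(i_0,j_0)$, and they use disjoint sets of entries. Summing over them proves the lemma. ∎

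*Proof of Theorem 4.* After enlarging $C_\delta$, both (6) and $\mathcal V\le C_\delta\nu^{-K}$ hold with probability at least $1-\delta$. Let $k=\lceil\max\{C_0M^2,C_\delta\nu^2\}\rceil$. By (2), (3) and Lemma 10, applied to each neuron in (6),
$$\frac{k^{-K/2}}{4C_0}\le\mathbb E_{a|W}\|S-\mathcal Af\|^2\le\epsilon\,C_\delta\nu^{-K}.$$
Thus $k\ge(4C_0C_\delta\epsilon)^{-2/K}\nu^2$. For small $\epsilon$ this forces $k=\lceil C_0M^2\rceil$, and the bound follows. ∎

## 9 Generalization to multi-layer networks

Here we average over the weights first, so that the input $x$ takes over the role of $g$.

Let $Z,Z'$ be standard Gaussian vectors in $\mathbb R^m$ with cross-covariance $(\cos\vartheta)I$. Put $y=\sqrt{2/m}\,\mathrm{ReLU}(Z)$ and $y'=\sqrt{2/m}\,\mathrm{ReLU}(Z')$. Let $\vartheta'$ be the angle between $y$ and $y'$, taken to be $0$ if either vanishes. For a function $\omega$ on $[0,\pi]$ define
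$$(T_m\omega)(\vartheta)=\mathbb E\big[|y||y'|\,\omega(\vartheta')\big].$$

**Lemma 11.** *Let $\omega$ range over a family of measurable functions such that, uniformly in the family, $0\le\omega(\vartheta)\le C\vartheta^3$ and $\omega(\vartheta)/\vartheta^3\to\lambda_\omega$ as $\vartheta\to0$. Then the family of all $T_m\omega$, $m\ge1$, has the same two properties, with limits $(1-2^{1-m})\lambda_\omega$.*

The proof is in Appendix A.

*Proof of Theorem 5.* Put $y_0=x/|x|$ and $y_l=\sqrt{2/m_l}\,\mathrm{ReLU}(G_ly_{l-1})$, where the $G_l$ are independent standard Gaussian matrices. Let $x'$ have the same length as $x$ and make an angle $\vartheta$ with it, and define $y_l'$ in the same way. By homogeneity and rotation invariance,
$$\mathbb E[f(x)f(x')]=\frac{2|x|^2}N\,\kappa(\cos\vartheta),\qquad\kappa(\cos\vartheta):=\mathbb E[y_L\cdot y_L'].$$
Condition on $G_2,\dots,G_L$ and expand $y_L$ in Hermite polynomials of $G_1y_0$. This shows that $\kappa(\rho)=\sum_kb_k\rho^k$ with $b_k\ge0$. Since $|x|$ is independent of $x/|x|$,
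$$\mathbb E\|\mathcal Af\|^2=2\,\mathbb E\sum_kb_kq_k.\tag{11}$$

Let $\vartheta_l$ be the angle between $y_l$ and $y_l'$. The arc-cosine formula [6] states that
$$\mathbb E[y_{l+1}\cdot y_{l+1}'\mid y_l,y_l']=y_l\cdot y_l'+|y_l||y_l'|\,\omega_0(\vartheta_l),\qquad\omega_0(\vartheta)=\frac{\sin\vartheta-\vartheta\cos\vartheta}\pi .$$
Summing over the layers gives $\kappa(\cos\vartheta)-\cos\vartheta=\sum_{l=0}^{L-1}(T_{m_1}\cdots T_{m_l}\omega_0)(\vartheta)$. Since $\omega_0(\vartheta)\sim\vartheta^3/(3\pi)$, Lemma 11 yields
$$\kappa(\rho)-\rho\sim\Lambda A_0(1-\rho)^{3/2}\quad\text{as }\rho\uparrow1,\qquad A_0=\frac{2^{3/2}}{3\pi},\tag{12}$$
uniformly in the widths. In particular $\sum b_k=\sum kb_k=1$.

Put $H_1(k)=\sum_{j\ge k}b_j$ and $H_2(k)=\sum_{j\ge k+2}H_1(j)$. Two summations by parts give
$$\sum_kH_2(k)\rho^k=\frac{\kappa(\rho)-\rho}{(1-\rho)^2}.$$
We now use Karamata's Tauberian argument [15, Ch. XIII], along an arbitrary sequence of widths with $k\to\infty$. By (12), the measures $\Lambda^{-1}k^{-1/2}\sum_jH_2(j)\delta_{j/k}$ have Laplace transforms converging to $A_0\lambda^{-1/2}$ at each $\lambda>0$. By the continuity theorem for Laplace transforms, their distribution functions converge to that of $A_0(\pi t)^{-1/2}dt$. Since $H_2$ and $H_1$ are monotone, this limit may be differentiated twice. We obtain
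$$H_1(k)\sim\frac{\Lambda A_0}{2\sqrt\pi}\,k^{-3/2}$$
uniformly in the widths. As $H_1\le1\le\Lambda$, Proposition 8 applies to $b_k/\Lambda$ with $K=3$ and $H_*=A_0/(2\sqrt\pi)$. Substituting in (11) proves the theorem. ∎

## 10 Conclusion

At standard initialization, antisymmetrization suppresses the Hermite components of a network below degree about $n^{1+4/d}$ and preserves the norm of those above it. This determines the size of the sign problem. It does not obstruct evaluation: for analytic activations, the cost is polynomial in the number of particles and in the number of correct digits.

Several questions remain. The exact rate for tanh is proved only for $d\ge3$. Theorem 4 concerns determinants of the form (1), not determinants with arbitrary orbitals. We have not treated the complex-valued or "generalized rough" activations of [1]. For deep ReLU networks we have determined the cancellations, but efficient evaluation remains open.

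## Appendix A. Small angles in one ReLU layer

*Proof of Lemma 11.* Write
$$Z=\cos(\vartheta/2)X+\sin(\vartheta/2)Y,\qquad Z'=\cos(\vartheta/2)X-\sin(\vartheta/2)Y,$$
with $X,Y$ independent standard Gaussian vectors. Put $V=|y||y'|(\vartheta'/\vartheta)^3$, so that
$$T_m\omega(\vartheta)/\vartheta^3=\mathbb E\big[V\,\omega(\vartheta')/\vartheta'^3;\ \vartheta'>0\big].$$

*Uniform integrability.* We have $|y-y'|\le\vartheta\sqrt{2/m}\,|Y|$ and $\vartheta'\max\{|y|,|y'|\}\le\pi|y-y'|$. The variables $U_i=\max\{Z_i,Z_i'\}$ are independent, have density at most $1$, and are positive with probability at least $1/2$. Let $b$ be the number of positive $U_i$, and let
$$\Sigma=\frac1m\sum_i(U_i)_+^2\le\max\{|y|,|y'|\}^2.$$
Since $V=0$ when $b\le1$,
$$V\le C\,(|Y|/\sqrt m)^3\,\Sigma^{-1/2}\,\mathbf 1_{b\ge2}.$$

Condition on the set of positive coordinates, and group them into $\lfloor b/2\rfloor$ pairs. Each pair has a density at most $4$ in the plane, where $|\cdot|^{-3/2}$ is locally integrable. By convexity of $t\mapsto t^{-3/4}$, for $b\ge2$,
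$$\mathbb E[\Sigma^{-3/4}\mid b]\le C\big(m/\lfloor b/2\rfloor\big)^{3/4}\le\frac{Cm}{b+1}.$$
Since $b$ is binomial with success probability at least $1/2$, we have $\mathbb E[m/(b+1)]\le2$. By Hölder's inequality, $V$ is bounded in $L^{5/4}$, uniformly in $m$ and $\vartheta$. In particular $T_m\omega\le C\vartheta^3$.

*The limit.* It remains to show that, along every sequence with $\vartheta\to0$, we have $\vartheta'\to0$ in probability and $\mathbb EV-(1-2^{1-m})\to0$. Passing to a subsequence, we may assume that $m$ is constant or that $m\to\infty$.

Let $m$ be constant, and put $I=\{i:X_i>0\}$. Almost surely $\vartheta'\to0$ and
$$V\to\frac2m\,\frac{|Y_I^\perp|^3}{|X_I|}\,\mathbf 1_{|I|\ge2},$$
where $Y_I^\perp$ is the component of $Y_I$ orthogonal to $X_I$. Given $|I|=l\ge2$, the two lengths are independent chi variables with $l-1$ and $l$ degrees of freedom, and
$$\mathbb E\chi_{l-1}^3\;\mathbb E\chi_l^{-1}=2^{3/2}\frac{\Gamma(\frac{l+2}2)}{\Gamma(\frac{l-1}2)}\cdot2^{-1/2}\frac{\Gamma(\frac{l-1}2)}{\Gamma(\frac l2)}=l .$$
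Hence $\mathbb EV\to\frac2m\big(\frac m2-m2^{-m}\big)=1-2^{1-m}$.

Now let $m\to\infty$. Each of
$$|y|^2,\qquad|y'|^2,\qquad|y-y'|^2/\vartheta^2,\qquad(|y|^2-|y'|^2)/\vartheta$$
is an average of $m$ independent terms of bounded variance. Their means tend to $1,1,1,0$ respectively, so they converge in probability to these values. The identity
$$|y-y'|^2=(|y|-|y'|)^2+4|y||y'|\sin^2(\vartheta'/2)$$
then gives $\vartheta'/\vartheta\to1$ in probability. Thus $V\to1$ in probability, and $\mathbb EV\to1$ by uniform integrability. ∎
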